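\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\m}{\mathbf m}
\newcommand{\p}{\mathbf p}
\newcommand{\q}{\mathbf q}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\br}{\mathbf r}
\newcommand{\balpha}{{\boldsymbol\alpha}}
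\newcommand{\bzeta}{{\boldsymbol\zeta}}
\newcommand{\bomega}{{\boldsymbol\omega}}
\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{A Primal Dual Prox Method with Cutting Planes\\ for Non-Smooth Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider regularized empirical loss minimization with a non-smooth regularizer and a non-smooth loss that has a bilinear dual form. Primal dual prox methods reach an error of $O(\|H\|_2/T)$ on such problems after $T$ proximal steps, where $H$ is the matrix of the bilinear form. Recent methods need fewer products with $H$, but they treat the regularizer as free and solve coupled saddle point subproblems. We give a deterministic method that uses one primal proximal step, one dual projection and two gradient evaluations per iteration, and whose bound has an entropy number of $H$ in place of $\|H\|_2$. For the hinge loss or the absolute loss with bounded examples and any convex regularizer, the rate improves from $O(1/T)$ to $O(1/T^{3/2})$ under no additional assumption. If the singular values of $H$ decay as $i^{-s}$, the rate is $O(1/T^{1+s})$. We also prove lower bounds for randomized methods that know the data in full. They show that both rates are optimal up to a constant, and that for every matrix $H$ the number of proximal steps is optimal up to one logarithmic factor.
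\end{abstract}

\section{Introduction}\label{sec:intro}

Many learning methods minimize the sum of an empirical loss and a regularizer, and often neither term is smooth. The hinge loss or the absolute loss, combined with the lasso, the group lasso or the trace norm, are typical cases. A first order method spends its time on two operations: multiplying a vector by the data matrix, and computing a proximal step for the regularizer. Either one can dominate. For the trace norm, for instance, each proximal step is a singular value decomposition.

\citet{yang} wrote such a problem as a minimax problem for a function $F(\w,\balpha)$ in which the primal and dual variables interact only through a term $\w^\top H\balpha$. Their main theorem states that $T$ iterations of their primal dual prox (Pdprox) method give
\begin{equation}\label{eqn:old}
F(\widehat\w,\balpha)-F(\w,\widehat\balpha)\le \sqrt{\frac c2}\;\frac{\|\w\|^2+\|\balpha\|^2}{T}
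\quad\text{for all feasible }\w,\balpha,
\end{equation}
where $c\ge\|H\|_2^2$. \citet{cp} obtained the same rate. It is optimal among bounds that depend on $H$ only through its spectral norm \citep{ouyang}.

In learning problems, however, we know more than the spectral norm. For the hinge loss on $n$ examples of norm at most $R_x$, the constant used in (\ref{eqn:old}) is $c=R_x^2/n$, and this number also bounds the squared Frobenius norm $\|H\|_F^2$. \citet{kos25} showed that $O((\|H\|_F/\epsilon)^{2/3})$ products with $H$ suffice for accuracy $\epsilon$ on unit balls. Their method moves a low rank part of $H$ into the composite term. Each of its steps is therefore a new coupled saddle point problem involving the regularizer, and the cost of solving it is not counted. To our knowledge, the best bound on the number of proximal steps has remained of order $1/\epsilon$.

In this paper we reduce both counts at once. The \textbf{Primal Dual Cutting Plane (Pdcut)} method uses the same oracles as Pdprox, but it converges for every step size $\gamma$. Each singular value $\sigma_i>1/\gamma$ of $H$ costs only $O(\log(\gamma\sigma_i))$ extra iterations over the whole run. The results are as follows.
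\begin{itemize}
\item We prove (\ref{eqn:old}), up to an absolute constant, with $\sqrt c$ replaced by an entropy number of $H$ (Theorem~\ref{thm:main}). This number never exceeds $\|H\|_2$ and tends to zero as $T$ grows. As in (\ref{eqn:old}), the domains may be unbounded.
\item If $\|H\|_F^2\le c$, the right side of (\ref{eqn:old}) becomes $220\sqrt c\,(\|\w\|^2+\|\balpha\|^2)/T^{3/2}$ (Corollary~\ref{cor:main}). Faster decay of the singular values gives faster rates, and the spectrum need not be known.
\item We prove a lower bound on the number of proximal steps that holds for each fixed matrix $H$ and for randomized methods (Theorem~\ref{thm:lower}). It matches the upper bound up to a constant for bounded examples and for polynomially decaying spectra, and up to a logarithm in general.
\end{itemize}
The price is that Pdcut stores its past iterates and solves two auxiliary convex programs per iteration. These programs involve neither $H$ nor the regularizer, and their size does not depend on the size of the data. Our contribution is to the complexity of the problem, and we report no experiments.

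Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:not} fixes the notation. Section~\ref{sec:algo} contains the method, its analysis, its implementation and some extensions. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}

We review the known rates for our problem, and then the techniques that we build on.

\paragraph{Convex-concave optimization}
The rate $O(1/T)$ for bilinear problems goes back to \citet{nem04} and \citet{nes05}. \citet{cp} and \citet{yang} attain it with proximal steps for a general regularizer. Randomized methods such as that of \citet{song} have cheaper iterations, but their number is still proportional to $1/\epsilon$. Lower bounds of order $1/T$ were proved by \citet{ouyang} for products with the matrix and by \citet{ws} for proximal oracles. The matrices in these constructions have at least of order $T$ singular values of comparable size, so there is no conflict with our results.

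\paragraph{Methods that exploit the spectrum}
\citet{liu} gave nearly matching upper and lower bounds for quadratic minimization with a decaying spectrum. The work closest to ours is \citet[Theorem~1.5]{kos25}. For a bilinear game on unit Euclidean balls with an explicitly known differentiable composite term, they obtain $O((\|H\|_{S_p}/\epsilon)^{p/(p+1)})$ products with $H$, where $\|H\|_{S_p}$ is the Schatten norm and $p\ge1$. The exponent $2/3$ for the number of products is thus not new. For games on simplices, \citet{kos26} obtain $\widetilde O(\epsilon^{-2/3})$ products, which is optimal up to logarithms \citep{ks,wu}. Our results differ from Theorem~1.5 of \citet{kos25} in three respects: (i) we bound the proximal steps as well as the products, and no subproblem couples $H$ with the regularizer; (ii) our bound applies to an arbitrary spectrum, including Schatten exponents $p<1$, and to unbounded domains; (iii) we prove a lower bound that remains valid when $H$ is known.

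\paragraph{Cutting plane methods}
Pdcut is a regularized form of the method of inscribed ellipsoids \citep{tke,kha}, and Lemma~\ref{lem:progress} is the counterpart of the volume inequality behind that method. Its output is formed from an accuracy certificate in the sense of \citet{nor}. Its auxiliary program has the Gaussian relative entropy objective and the constraints of confidence-weighted learning \citep{cw}. Its cuts are those of the projection and splitting methods of \citet{st} and \citet{tseng}. Cutting planes have been combined with dimension-free methods before. \citet{rn} interpolate between the subgradient and ellipsoid methods. \citet{fg} treat saddle point problems with one low-dimensional block and one smooth, strongly convex block. In our setting both blocks are large and non-smooth, and no low-dimensional subspace is given.

\paragraph{Lower bounds for randomized methods}
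As in \citet{bhsw}, we use the fact that a rotation invariant random object remains invariant on the complement of the directions already queried. We apply it to a random subspace hidden in the regularizer.

\section{Notations and Definitions}\label{sec:not}

The training examples are $(\x_i,y_i)$, $i=1,\dots,n$, with $\x_i\in\R^d$ and $\|\x_i\|\le R_x$. Vector norms are Euclidean, logarithms are natural, and $\log_+x=\log\max(1,x)$. We write $\Delta_t$ for the probability simplex in $\R^t$, $\Pi_\Q$ for the projection onto a closed convex set $\Q$, and $P_E$ for the orthogonal projection onto a subspace $E$.

The singular values of a matrix $H\neq0$ are $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_i=0$ for $i>\rank H$. For $p>0$ we put $\|H\|_{S_p}=(\sum_i\sigma_i^p)^{1/p}$. Thus $\|H\|_F=\|H\|_{S_2}$, while $\|H\|_2=\sigma_1$. Our bounds are stated in terms of two quantities.

\begin{definition}
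For $\gamma>0$ and $K>0$, let
\[
\Lambda(\gamma)=\sum_i\log_+(\gamma\sigma_i),\qquad
\cE_K(H)=\max_{j\ge1}\;e^{-K/j}(\sigma_1\sigma_2\cdots\sigma_j)^{1/j}.
\]
\end{definition}

We call $\cE_K(H)$ an entropy number. Up to an absolute constant, it is the smallest radius for which $e^K$ balls cover the image of the unit ball under $H$ \citep{gks}. We do not use this fact. We only need the following properties, which are proved in Appendix~\ref{app:spec}.

\begin{lemma}\label{lem:spec}
We have $\Lambda(\gamma)\le K$ if and only if $\gamma\le1/\cE_K(H)$. Moreover,
\begin{enumerate}
\item[(i)] $\cE_K(H)\le\|H\|_2\,e^{-K/\rank H}$;
\item[(ii)] $\cE_K(H)\le\|H\|_{S_p}(epK)^{-1/p}$ for every $p>0$;
\item[(iii)] $\cE_K(H)\le M(s/K)^s$ if $s>0$ and $\sigma_i\le Mi^{-s}$ for all $i$.
\end{enumerate}
\end{lemma}

\section{Pdcut: A Primal Dual Cutting Plane Method for Non-Smooth Optimization}\label{sec:algo}

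We begin with the problem and the two algorithms. The convergence analysis comes next, followed by the implementation and some extensions. The more technical lemmas are proved in the appendix.

\subsection{Non-Smooth Optimization}

We work in the setting of \citet{yang}:
\begin{equation}\label{eqn:prob}
\min_{\w\in\Q_\w}\Big[\cL(\w)=\max_{\balpha\in\Q_\balpha}F(\w,\balpha)\Big],\qquad F(\w,\balpha)=L(\w,\balpha)+\lambda R(\w),
\end{equation}
where
\[
L(\w,\balpha)=c_0+\mathbf a^\top\balpha+\mathbf b^\top\w+\w^\top H\balpha .
\]
The domains $\Q_\w$ and $\Q_\balpha$ are nonempty, closed and convex, $\lambda\ge0$, and $R:\R^d\to\R$ is convex. Two examples will be used throughout.
\begin{itemize}
\item Hinge loss: $L=\frac1n\sum_i\alpha_i(1-y_i\w^\top\x_i)$ with $y_i=\pm1$ and $\Q_\balpha=[0,1]^n$.
\item Absolute loss: $L=\frac1n\sum_i\alpha_i(\w^\top\x_i-y_i)$ with $\Q_\balpha=[-1,1]^n$.
\end{itemize}
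In both cases the columns of $H$ are $\pm\x_i/n$, so
\begin{equation}\label{eqn:erm}
\|H\|_F^2\le R_x^2/n,\qquad \|\balpha\|\le\sqrt n\quad\text{for all }\balpha\in\Q_\balpha .
\end{equation}

Write $\z=(\w,\balpha)\in\R^N$ and $\Q=\Q_\w\times\Q_\balpha$. We access the problem through the partial gradients
\[
G(\z)=\begin{pmatrix}\nabla_\w L\\-\nabla_\balpha L\end{pmatrix}=S\z+\begin{pmatrix}\mathbf b\\-\mathbf a\end{pmatrix},
\qquad S=\begin{pmatrix}0&H\\-H^\top&0\end{pmatrix},
\]
and through the proximal step
\[
\Prox_\gamma(\w',\balpha')=\Big(\arg\min_{\w\in\Q_\w}\tfrac12\|\w-\w'\|^2+\gamma\lambda R(\w),\ \ \Pi_{\Q_\balpha}[\balpha']\Big).
\]
These are the operations used by Pdprox. For $\widehat\z,\z\in\Q$ we put $\Gap(\widehat\z,\z)=F(\widehat\w,\balpha)-F(\w,\widehat\balpha)$, which is convex in $\widehat\z$.

The following standard lemma says that a proximal step of any length gives an affine upper bound on the gap.

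\begin{lemma}\label{lem:cut}
Let $\bu\in\R^N$ and $\gamma>0$, and put
\[
\z^+=\Prox_\gamma(\bu-\gamma G(\bu)),\qquad\br=\bu-\z^+,\qquad\g=\br-\gamma\big(G(\bu)-G(\z^+)\big).
\]
Then $\g=(I-\gamma S)\br$, $\ \ip{\g}{\br}=\|\br\|^2$, and $\gamma\Gap(\z^+,\z)\le\ip{\g}{\z^+-\z}$ for all $\z\in\Q$.
\end{lemma}
\begin{proof}
The first identity holds because $G$ is affine, and the second because $S^\top=-S$. Expanding $F$ gives
\[
\Gap(\z^+,\z)=\lambda R(\w^+)-\lambda R(\w)+\ip{G(\z^+)}{\z^+-\z}.
\]
The optimality condition of the proximal step gives $\gamma\lambda(R(\w^+)-R(\w))\le\ip{\br-\gamma G(\bu)}{\z^+-\z}$. Combining the two proves the inequality.
\end{proof}

\subsection{The Proposed Primal-Dual Cutting Plane Methods}

Pdcut keeps all the bounds supplied by Lemma~\ref{lem:cut} and uses them in two ways. First, it tests whether some average of the iterates is already accurate. Given $\z_i,\g_i$ for $i\le t$, define
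\begin{equation}\label{eqn:q}
q_t^K(\theta)=\sum_{i=1}^t\theta_i\ip{\g_i}{\z_i}+\frac K4\Big\|\sum_{i=1}^t\theta_i\g_i\Big\|^2,\qquad\theta\in\Delta_t .
\end{equation}
Second, it turns the bounds into cuts $\bv_0,\dots,\bv_t\in\R^{N+1}$ that determine the next point. For $\m\in\R^{N+1}$ and a symmetric positive definite matrix $\Sigma$, define
\begin{align}
\Phi(\m,\Sigma)&=\|\m\|^2+\tr(\Sigma-I)-\log\det\Sigma,\label{eqn:phi}\\
\cC_t&=\Big\{(\m,\Sigma):\ \Sigma\succ0,\ \ \ip{\bv_i}{\m}\ge\sqrt{\bv_i^\top\Sigma\bv_i}\ \text{ for }i=0,\dots,t\Big\},\label{eqn:C}
\end{align}
and let $\Phi_t=\inf_{\cC_t}\Phi$. Since $x-1-\log x\ge0$, we have $\Phi\ge0$. The constraints say that the ellipsoid with center $\m$ and shape matrix $\Sigma$ lies in the cone defined by the cuts.

\begin{algorithm}[t]
\caption{The Pdcut Algorithm}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input}: step size $\gamma>0$ and a number $K\ge1$
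\STATE \textbf{Initialization}: $\bu_1=\mathbf 0$, $\ \bv_0=(\mathbf 0,1)\in\R^{N+1}$
\FOR{$t=1,2,\ldots$}
\STATE $\z_t=\Prox_\gamma(\bu_t-\gamma G(\bu_t))$
\STATE $\br_t=\bu_t-\z_t$, $\quad\g_t=\br_t-\gamma(G(\bu_t)-G(\z_t))$
\STATE Find $\theta\in\arg\min_{\Delta_t}q_t^K$. If $q_t^K(\theta)\le0$, \textbf{output} $(\widehat\w,\widehat\balpha)=\sum_i\theta_i\z_i$ and stop.
\STATE $\bv_t=(-\g_t,\ \ip{\g_t}{\bu_t}/\rho)$, where $\rho=\|\br_1\|^2/\|\g_1\|$
\STATE Find $(\m_t,\Sigma_t)\in\cC_t$ with $\Phi(\m_t,\Sigma_t)\le\Phi_t+1/30$.
\STATE Write $\m_t=(\m_t',\tau_t)\in\R^N\times\R$ and set $\bu_{t+1}=\rho\,\m_t'/\tau_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Pdcut algorithm}
Algorithm~\ref{alg:1} gives the steps. We point out three features.
\begin{enumerate}
\item[(i)] An iteration calls $\Prox_\gamma$ once and $G$ twice. Steps 6 to 9 use only stored vectors.
\item[(ii)] The terms of $\Phi$ play different roles. The term $-\log\det\Sigma$ handles the directions in which $\gamma H$ is large, at the logarithmic cost of a cutting plane method. The terms $\|\m\|^2+\tr(\Sigma-I)$ handle all other directions at a cost that does not depend on their number.
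\item[(iii)] The cuts are written in homogeneous coordinates, so no bound on the norm of a solution is needed.
\end{enumerate}

\paragraph{Pdcut-adaptive algorithm}
The best step size for Algorithm~\ref{alg:1} depends on the spectrum of $H$. Since step 6 certifies the output, we can find it by doubling. Algorithm~\ref{alg:2} does so and takes only the target accuracy as input.

\begin{algorithm}[t]
\caption{The Pdcut-adaptive Algorithm}\label{alg:2}
\begin{algorithmic}[1]
\STATE \textbf{Input}: accuracy $\epsilon>0$
\FOR{$K=1,2,4,8,\ldots$}
\STATE Run Algorithm~\ref{alg:1} with $K$ and $\gamma=1/(\epsilon K)$ for at most $64K$ iterations.
\STATE If it stops in step 6, \textbf{output} its result and stop.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
(a) For any $\gamma>0$ and $K\ge1$, Algorithm~\ref{alg:1} stops after at most $24K+40\Lambda(\gamma)$ iterations. Its output lies in $\Q$ and satisfies
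\begin{equation}\label{eqn:cert}
F(\widehat\w,\balpha)-F(\w,\widehat\balpha)\le\frac{\|\w\|^2+\|\balpha\|^2}{\gamma K}
\quad\text{for all }\w\in\Q_\w,\ \balpha\in\Q_\balpha .
\end{equation}
In particular, let $T\ge64$, $K=T/64$ and $\gamma=1/\cE_K(H)$. Then the algorithm stops after at most $T$ iterations, and
\begin{equation}\label{eqn:main}
F(\widehat\w,\balpha)-F(\w,\widehat\balpha)\le 64\,\cE_{T/64}(H)\,\frac{\|\w\|^2+\|\balpha\|^2}{T}.
\end{equation}
(b) Let $K_\epsilon=\min\{K\ge1:\cE_K(H)\le\epsilon K\}$. Algorithm~\ref{alg:2} stops after at most $256K_\epsilon$ iterations in total, and its output satisfies $F(\widehat\w,\balpha)-F(\w,\widehat\balpha)\le\epsilon(\|\w\|^2+\|\balpha\|^2)$ for all $(\w,\balpha)\in\Q$.
\end{theorem}

\begin{remark}
By Lemma~\ref{lem:spec}, the bound (\ref{eqn:main}) is never worse than (\ref{eqn:old}) by more than an absolute constant. Its rate is $O(\|H\|_{S_p}/T^{1+1/p})$ for each fixed $p>0$, and $O(1/T^{1+s})$ when $\sigma_i=O(i^{-s})$. Algorithm~\ref{alg:2} attains the corresponding iteration counts without any knowledge of $H$.
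\end{remark}

We first derive the consequences for the Frobenius norm and for the primal objective.

\begin{corollary}\label{cor:main}
Let $T\ge64$. Each of the following bounds is reached within $T$ iterations of Algorithm~\ref{alg:1}, in (ii) and (iii) after a rescaling of the variables.
\begin{enumerate}
\item[(i)] If $\|H\|_F^2\le c$, then for all $(\w,\balpha)\in\Q$,
\[
F(\widehat\w,\balpha)-F(\w,\widehat\balpha)\le220\sqrt c\;\frac{\|\w\|^2+\|\balpha\|^2}{T^{3/2}} .
\]
\item[(ii)] If $\w^*$ solves (\ref{eqn:prob}), $\|\w^*\|\le D_w$, and $\|\balpha\|\le D_\alpha$ on $\Q_\balpha$, then
\[
\cL(\widehat\w)-\cL(\w^*)\le 128\,D_wD_\alpha\,\cE_{T/64}(H)/T .
\]
\item[(iii)] For the hinge loss or the absolute loss, with any convex regularizer and $\|\w^*\|\le D_w$,
\[
\cL(\widehat\w)-\cL(\w^*)\le 440\,R_xD_w/T^{3/2}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $K=T/64$ and $\gamma=\sqrt{2eK/c}$. Lemma~\ref{lem:spec} with $p=2$ gives $\Lambda(\gamma)\le K$, so there are at most $T$ iterations. The bound follows from (\ref{eqn:cert}) because $64^{3/2}/\sqrt{2e}<220$.

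For (ii) and (iii), run the algorithm in the variables $\w/D_w$ and $\balpha/D_\alpha$. This replaces $H$ by $D_wD_\alpha H$, and each proximal step in the new variables is a proximal step in the old ones with another step size. The point $(\w^*,\balpha)$ now has squared norm at most $2$ for every $\balpha\in\Q_\balpha$. Since $F(\w^*,\widehat\balpha)\le\cL(\w^*)$, maximizing (\ref{eqn:main}) over $\balpha$ gives (ii). In the same way, (i) and (\ref{eqn:erm}) give (iii).
\end{proof}

We now prove Theorem~\ref{thm:main}, one algorithm at a time.

\subsubsection{Convergence Analysis of Algorithm~\ref{alg:1}}

The proof compares two estimates of $\Phi_t$: it stays bounded as long as the test in step 6 fails, and it grows by a constant in every iteration. We start with the meaning of the test.

\begin{lemma}\label{lem:test}
(a) If $\theta\in\Delta_t$ and $q_t^K(\theta)\le0$, then $\widehat\z=\sum_i\theta_i\z_i$ lies in $\Q$ and satisfies (\ref{eqn:cert}).

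(b) If $\min_{\Delta_t}q_t^K>0$, then there is $\bzeta\in\R^N$ with
\begin{equation}\label{eqn:witness}
\ip{\g_i}{\bu_i-\bzeta}>\|\br_i\|^2+\frac{\|\bzeta\|^2}{K},\qquad i=1,\dots,t .
\end{equation}
\end{lemma}
\begin{proof}
Write $\bar\g=\sum_i\theta_i\g_i$. For (a), each $\z_i$ lies in the convex set $\Q$. By convexity and Lemma~\ref{lem:cut}, every $\z\in\Q$ satisfies
\[
\gamma\Gap(\widehat\z,\z)\le\sum_i\theta_i\ip{\g_i}{\z_i}-\ip{\bar\g}{\z}\le q_t^K(\theta)+\frac{\|\z\|^2}{K}\le\frac{\|\z\|^2}{K}.
\]
For (b), let $\theta$ be a minimizer and put $\bzeta=-\frac K2\bar\g$. The $i$th partial derivative of $q_t^K$ at $\theta$ is $\ip{\g_i}{\z_i-\bzeta}$. By optimality on the simplex, each partial derivative is at least their $\theta$-weighted average. Hence
\[
\ip{\g_i}{\z_i-\bzeta}\ge q_t^K(\theta)+\frac K4\|\bar\g\|^2>\frac{\|\bzeta\|^2}{K}.
\]
Adding $\ip{\g_i}{\bu_i-\z_i}=\|\br_i\|^2$ gives (\ref{eqn:witness}).
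\end{proof}

So when the test fails, one point satisfies all the cuts with a margin. The next lemma places an ellipsoid around that point. It is the only place where the spectrum enters.

\begin{lemma}\label{lem:upper}
If $K\ge1$ and $\min_{\Delta_t}q_t^K>0$, then $\rho>0$, the cuts $\bv_1,\dots,\bv_t$ are nonzero, $\cC_t$ is nonempty, and
\[
\Phi_t\le3K+8\Lambda(\gamma)+1.1 .
\]
\end{lemma}
\begin{proof}
Take $\bzeta$ from Lemma~\ref{lem:test}. By (\ref{eqn:witness}), each $\g_i=(I-\gamma S)\br_i$ is nonzero. Hence $\bv_i\ne0$, $\br_1\ne0$ and $\rho>0$. Let
\[
A=(I-\gamma S)(I-\gamma S)^\top=\begin{pmatrix}I+\gamma^2HH^\top&0\\0&I+\gamma^2H^\top H\end{pmatrix}.
\]
Then $\g_i^\top A^{-1}\g_i=\|\br_i\|^2$. Each nonzero singular value $\sigma_j$ contributes the eigenvalue $1+\gamma^2\sigma_j^2$ to $A$ twice, and the remaining eigenvalues equal $1$. Let $\Sigma^\circ$ be obtained from $A$ by applying $x\mapsto\min(1,2/x)$ to its eigenvalues. Since $(1+x^2)/2\le\max(1,x)^2$, we get
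\begin{equation}\label{eqn:sig}
\Sigma^\circ\preceq I,\qquad\g_i^\top\Sigma^\circ\g_i\le2\|\br_i\|^2,\qquad-\log\det\Sigma^\circ\le4\Lambda(\gamma).
\end{equation}

Next we bound $\|\bzeta\|$. Since $\bu_1=\mathbf 0$, the case $i=1$ of (\ref{eqn:witness}) gives $\|\g_1\|\|\bzeta\|>\|\br_1\|^2+\|\bzeta\|^2/K$. Therefore
\begin{equation}\label{eqn:scale}
\rho<\|\bzeta\|<K\|\g_1\|=K\rho\,\frac{\|\g_1\|^2}{\|\br_1\|^2}\le2K\rho\max(1,\gamma\sigma_1)^2 .
\end{equation}
Let $\p=(\bzeta,\rho)/\sqrt{\|\bzeta\|^2+\rho^2}$, a unit vector in $\R^{N+1}$. By (\ref{eqn:witness}), the inequality of arithmetic and geometric means, and $\rho<\|\bzeta\|$,
\begin{equation}\label{eqn:margin}
\ip{\bv_i}{\p}=\frac{\ip{\g_i}{\bu_i-\bzeta}}{\sqrt{\|\bzeta\|^2+\rho^2}}\ge\frac{2\|\br_i\|\|\bzeta\|/\sqrt K}{\sqrt2\,\|\bzeta\|}=\sqrt{\frac2K}\,\|\br_i\|,\qquad i=1,\dots,t.
\end{equation}
Now define
\[
\m=\sqrt{K+1}\;\p,\qquad\Sigma=\begin{pmatrix}\Sigma^\circ&0\\0&0\end{pmatrix}+\p\p^\top .
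\]
Taking the Schur complement of the last diagonal entry gives $\det\Sigma=p_{N+1}^2\det\Sigma^\circ>0$, so $\Sigma\succ0$. For $i\ge1$, (\ref{eqn:sig}) and (\ref{eqn:margin}) give $\ip{\bv_i}{\m}\ge0$ and
\[
\bv_i^\top\Sigma\bv_i\le2\|\br_i\|^2+\ip{\bv_i}{\p}^2\le(K+1)\ip{\bv_i}{\p}^2=\ip{\bv_i}{\m}^2 .
\]
For $i=0$ we have $\sqrt{\bv_0^\top\Sigma\bv_0}=p_{N+1}\le\ip{\bv_0}{\m}$. Thus $(\m,\Sigma)\in\cC_t$.

Finally, $\tr\Sigma=\tr\Sigma^\circ+1\le N+1$, and (\ref{eqn:scale}) gives
\[
-\log p_{N+1}^2\le\log\frac{2\|\bzeta\|^2}{\rho^2}\le\log8+2\log K+4\log_+(\gamma\sigma_1).
\]
As $\log_+(\gamma\sigma_1)\le\Lambda(\gamma)$, we obtain $\Phi(\m,\Sigma)\le K+1+\log8+2\log K+8\Lambda(\gamma)$. The claim follows from $\log K\le K-1$ and $\log8<2.1$.
\end{proof}

The last lemma says that a cut through a nearly optimal center raises the potential by a constant, in any dimension. It is proved in Appendix~\ref{app:progress}.

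\begin{lemma}\label{lem:progress}
Let $(\m,\Sigma)\in\cC_t$ satisfy $\Phi(\m,\Sigma)\le\Phi_t+\delta$, and let $\bv_{t+1}\neq0$ satisfy $\ip{\bv_{t+1}}{\m}\le0$. Then $\Phi_{t+1}\ge\Phi_t+2\log(9/8)-\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If the algorithm stops, then (\ref{eqn:cert}) holds by Lemma~\ref{lem:test}(a). Suppose it does not stop in iteration $t$. By Lemma~\ref{lem:upper}, steps 7 and 8 are well defined. The constraint for $\bv_0$ gives $\tau_t>0$, so step 9 is well defined too. If the algorithm does not stop in iteration $t+1$ either, then $\bv_{t+1}\ne0$ and
\[
\ip{\bv_{t+1}}{\m_t}=-\ip{\g_{t+1}}{\m_t'}+\frac{\tau_t}{\rho}\ip{\g_{t+1}}{\bu_{t+1}}=0 .
\]
Lemma~\ref{lem:progress} then gives $\Phi_{t+1}\ge\Phi_t+2\log(9/8)-1/30\ge\Phi_t+1/5$. Since $\Phi_1\ge0$, every iteration $t$ in which the algorithm does not stop satisfies
\[
\frac{t-1}{5}\le\Phi_t\le3K+8\Lambda(\gamma)+1.1 .
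\]
Including the final iteration, the total is at most $15K+40\Lambda(\gamma)+7.5\le24K+40\Lambda(\gamma)$. For $\gamma=1/\cE_K(H)$, Lemma~\ref{lem:spec} gives $\Lambda(\gamma)\le K$. There are then at most $64K=T$ iterations, and (\ref{eqn:cert}) becomes (\ref{eqn:main}).
\end{proof}

\subsubsection{Convergence Analysis of Algorithm~\ref{alg:2}}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Every run has $\gamma K=1/\epsilon$, so any output has the stated accuracy. The number $\cE_K(H)$ decreases in $K$. For $K\ge K_\epsilon$ we therefore have $\gamma\le1/\cE_K(H)$, and the run stops within $64K$ iterations by Lemma~\ref{lem:spec} and part (a). The last value of $K$ is thus less than $2K_\epsilon$. The values tried sum to less than $4K_\epsilon$, which gives at most $256K_\epsilon$ iterations.
\end{proof}

\paragraph{Comparison with earlier rates}
Consider the hinge loss with $R_x=D_w=1$. After the rescaling used in Corollary~\ref{cor:main}, the bound (\ref{eqn:old}) requires $O(1/\epsilon)$ passes over the data and as many proximal steps. Pdcut requires $O(\epsilon^{-2/3})$ of each. The method of \citet{kos25} on unit balls with $\|H\|_F\le1$ also makes $O(\epsilon^{-2/3})$ products, but it solves as many coupled subproblems, with regularization of order $\epsilon^{1/3}$. A standard primal dual method needs $\widetilde O(\epsilon^{-1/3})$ proximal steps for each of these, which gives $\widetilde O(1/\epsilon)$ in total. Our constants are not optimized: for the same $c$, Corollary~\ref{cor:main}(i) is smaller than (\ref{eqn:old}) once $T$ exceeds about $10^5$.

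\subsection{Implementation Issues}

Theorem~\ref{thm:main} counts oracle calls. Here we account for the remaining work. We show (1) that the auxiliary programs are small, (2) that neither has to be solved exactly, and (3) that their cost is polynomial in the number of iterations.

First, step 6 has $t$ variables. For step 8, let $U$ be the span of $\bv_0,\dots,\bv_t$, and let $\Sigma_U$ and $\Sigma_{U^\perp}$ be the diagonal blocks of $\Sigma$. Replacing $(\m,\Sigma)$ by $(P_U\m,\Sigma_U\oplus I)$ does not affect the constraints. It does not increase $\Phi$, by Fischer's inequality $\det\Sigma\le\det\Sigma_U\det\Sigma_{U^\perp}$. So we may work in $U$, whose orthonormal basis is updated in $O(tN)$ operations. Writing $\Sigma_U=B^2$ with $B\succ0$, step 8 becomes the convex program
\begin{equation}\label{eqn:small}
\min_{\m,B}\ \|\m\|^2+\|B\|_F^2-2\log\det B\quad\text{subject to}\quad\|B\bv_i\|\le\ip{\bv_i}{\m},\quad i=0,\dots,t,
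\end{equation}
which has $O(t^2)$ variables.

Second, step 8 is needed only to accuracy $1/30$, and for $t\ge2$ it suffices to solve step 6 to accuracy $\rho^2/(2K)$. To see this, suppose $q_t^{2K}(\theta)\le0$. Let $\eta=\|\br_1\|^2/(K\|\g_1\|^2)\le1$ and $\theta'=(1-\eta)\theta+\eta(1,0,\dots,0)$. Since $\ip{\g_1}{\z_1}=-\|\br_1\|^2$,
\[
q_t^K(\theta')\le(1-\eta)\,q_t^{2K}(\theta)-\eta\|\br_1\|^2+\frac K2\eta^2\|\g_1\|^2\le-\frac{\rho^2}{2K}.
\]
So the inexact test can fail only if $\min q_t^{2K}>0$. Lemma~\ref{lem:upper} then applies with $2K$ in place of $K$. The guarantee (\ref{eqn:cert}) is unchanged, and there are at most $48K+40\Lambda(\gamma)$ iterations.

Third, let $\Lambda(\gamma)\le K$, so that $t$ and $\Phi_t$ are $O(K)$. Any point with $\Phi=O(K)$ has $\|\m\|=O(\sqrt K)$, and the eigenvalues of $B$ lie between $e^{-O(K)}$ and $O(\sqrt K)$. Take a minimizer of (\ref{eqn:small}) and multiply $\m$ by $1+c_1/K$, with $c_1$ a small constant. The result is the center of a ball of radius $e^{-O(K)}$ whose points are all acceptable in step 8. Also $\tau_t\ge e^{-O(K)}$ and $\gamma\sigma_1\le e^K$. As $\Prox_\gamma$ is nonexpansive, the vectors $\bu_t,\z_t,\g_t$ have norm at most $\rho e^{O(K)}$, so step 6 needs relative accuracy $e^{-O(K)}$. The ellipsoid method \citep{gls} therefore solves both programs in $\mathrm{poly}(K)$ real arithmetic operations. With $K=T/64$, the total work outside the oracles is $O(T^2N)+\mathrm{poly}(T)$.

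\subsection{Extensions and Discussion}

\paragraph{Decaying covariance}
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\frac1n\sum_i\x_i\x_i^\top$. For the hinge loss and the absolute loss, $\sigma_i=\sqrt{\mu_i/n}$. Suppose $\mu_i\le M^2i^{-2s}$, as is often assumed for kernel features. Then Corollary~\ref{cor:main}(ii) and Lemma~\ref{lem:spec}(iii) give
\[
\cL(\widehat\w)-\cL(\w^*)\le128\,(64s)^s\,\frac{MD_w}{T^{1+s}},
\]
with no dependence on $n$ or $d$.

\paragraph{Strongly convex regularizers}
Suppose $\lambda R$ is $\mu$-strongly convex, as for the elastic net, and let $\|H\|_F^2\le c$ and $\|\balpha\|\le D_\alpha$ on $\Q_\balpha$. The usual restarting argument then gives the rate $O(1/T^3)$. Start from $\w_0\in\Q_\w$. In stage $j\ge1$, take $K=2^j$, $\gamma=\sqrt{K/c}$ and $\beta=\mu\gamma K/32$. Run Algorithm~\ref{alg:1} in the variables $\sqrt\beta(\w-\w_{j-1})$ and $\balpha/\sqrt\beta$, which leave $H$ unchanged, and let $\w_j$ be the primal output. Put $\delta_j=\cL(\w_j)-\cL(\w^*)$. By (\ref{eqn:cert}) and $\|\w^*-\w_{j-1}\|^2\le2\delta_{j-1}/\mu$,
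\[
\delta_j\le\frac1{\gamma K}\Big(\frac{2\beta\delta_{j-1}}{\mu}+\frac{D_\alpha^2}{\beta}\Big)=\frac{\delta_{j-1}}{16}+\frac{32cD_\alpha^2}{\mu\,8^j}.
\]
By induction, $\delta_j\le16^{-j}\delta_0+64cD_\alpha^2/(\mu8^j)$, and the first $j$ stages take at most $T=128\cdot2^j$ iterations. For the hinge loss the error is $O(R_x^2/(\mu T^3)+\delta_0/T^4)$, while the accelerated method of \citet{cp} has the rate $O(1/T^2)$.

\section{Lower Bounds}\label{sec:lower}

In this section we show that the number of proximal steps cannot be reduced much further. Let $\lambda=1$ and let $\Q_\w$ be the ball of radius $D$ about the origin. A \emph{$T$-query method} is any randomized procedure that knows $L$, $\Q_\w$ and $\Q_\balpha$, makes at most $T$ adaptive queries about $R$, and outputs $\widehat\w\in\Q_\w$. A query is either a primal proximal step, at any point and with any step size, or an evaluation of $R$. All other computation is free, including all computation with $H$.

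\begin{theorem}\label{thm:lower}
Let $T\ge1$ and $k=8(T+1)$. In each of the following settings, for every $T$-query method there is a convex Lipschitz function $R$ for which the stated inequality holds with probability greater than $1/2$.
\begin{enumerate}
\item[(a)] For any matrix $H$, with $L=\w^\top H\balpha$ and a set $\Q_\balpha$ in the unit ball that depends only on $H$ and $T$,
\[
\cL(\widehat\w)-\min_{\Q_\w}\cL\ge\frac{\sigma_{2k}\,D}{64\,k}.
\]
\item[(b)] For the absolute loss on a data set with $\|\x_i\|=R_x$ that depends only on $R_x$ and $T$,
\[
\cL(\widehat\w)-\min_{\Q_\w}\cL\ge\frac{R_xD}{111\,k^{3/2}}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) shows that the rate in Corollary~\ref{cor:main}(iii) is optimal for the absolute loss. Part (a) shows that the rate $1/T^{1+s}$ is optimal when $\sigma_i$ is of order $i^{-s}$ for $i\le16(T+1)$.

For an arbitrary $H$, let $J_\epsilon=\min\{j\ge1:\sigma_j\le\epsilon j\}$ and let both domains lie in unit balls. Algorithm~\ref{alg:1} with $K=J_\epsilon$ and $\gamma=1/(\epsilon K)$ has $\Lambda(\gamma)\le J_\epsilon\log_+(\sigma_1/\epsilon)$. It thus reaches error $2\epsilon$ within $J_\epsilon(24+40\log_+(\sigma_1/\epsilon))$ iterations. Conversely, suppose a $T$-query method reaches error $2\epsilon$ with probability at least $1/2$ on all such problems. Part (a) gives $\sigma_{128k}\le\sigma_{2k}\le128k\epsilon$, and hence $T+1\ge J_\epsilon/1024$. For every matrix, the two bounds differ by at most a logarithmic factor.
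\end{remark}

The hard regularizer is a linear function plus a multiple of the distance to a random subspace $E$. Let $W=V\oplus V'$ be an orthogonal sum of two $k$-dimensional spaces, and fix a unit vector $\be\in V'$. Under $\mathbb P_\ell$, let $E$ be uniformly distributed among the $\ell$-dimensional subspaces of $W$. The first lemma says that the dimensions $k$ and $k+1$ are hard to tell apart. The second says that they lead to different geometry. They are proved in Appendices~\ref{app:tv} and~\ref{app:angle}.

\begin{lemma}\label{lem:tv}
Let a deterministic procedure make $m<k$ adaptive queries $\q\mapsto P_E\q$. The laws of its answers under $\mathbb P_k$ and $\mathbb P_{k+1}$ have total variation distance at most $\big(\frac12\log\frac{k}{k-m}\big)^{1/2}$.
\end{lemma}

\begin{lemma}\label{lem:angle}
Let $k\ge3$.
\begin{enumerate}
\item[(i)] Under $\mathbb P_k$, with probability at least $0.9$, all $\w\in E$ satisfy $|\ip{\be}{\w}|\le8\sqrt k\,\|P_V\w\|$.
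\item[(ii)] Under $\mathbb P_{k+1}$, with probability at least $0.9$, some unit vector $\bomega\in E\cap V'$ satisfies $\ip{\be}{\bomega}\le-1/(8\sqrt k)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $f(\w)=\max_{\balpha\in\Q_\balpha}L(\w,\balpha)$. In each setting we first find orthogonal $k$-dimensional subspaces $V,V'\subset\R^d$ and a number $\sigma>0$ such that
\begin{equation}\label{eqn:loss}
f(\w)\ge\sigma\|P_V\w\|\ \text{ for all }\w,\qquad f=0\ \text{ on }V'.
\end{equation}
In (a) we may assume $\sigma_{2k}>0$, so that $d\ge2k$. Let $V$ be spanned by the top $k$ left singular vectors of $H$, and $V'$ by the next $k$. Let $\Q_\balpha$ be the unit ball in the span of the top $k$ right singular vectors. Then (\ref{eqn:loss}) holds with $\sigma=\sigma_{2k}$.

In (b), let $d=2k$, and let $V$ and $V'$ be spanned by the first and the last $k$ coordinates. The examples are $(R_x\bxi/\sqrt k,\mathbf 0)$ for all $\bxi\in\{\pm1\}^k$, each with label $0$. For uniform $\bxi$, the variable $Y=\sum_{j\le k}\xi_jw_j$ has $\mathbb EY^2=\|P_V\w\|^2$ and $\mathbb EY^4\le3\|P_V\w\|^4$. H\"older's inequality gives $\mathbb E|Y|\ge\|P_V\w\|/\sqrt3$. So (\ref{eqn:loss}) holds with $\sigma=R_x/\sqrt{3k}$.

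Since $64\sqrt3<111$, it remains to prove the lower bound $\sigma D/(64k)$ under (\ref{eqn:loss}). Define
\[
R(\w)=\beta\ip{\be}{\w}+2\sigma\|\w-P_E\w\|,\qquad\beta=\frac{\sigma}{8\sqrt k}.
\]
One product with $P_E$ gives a value of $R$. It also gives the proximal step at a point $\q$ with step size $\gamma$. Indeed, put $\q'=\q-\gamma\beta\be$ and shorten its component $\q'-P_E\q'$ by $2\gamma\sigma$, stopping at zero. This is the unconstrained proximal step. Because $R$ is positively homogeneous, its projection onto the ball $\Q_\w$ is the constrained one.

Hence, once the random seed of the method is fixed, the event $\{\cL(\widehat\w)<0\}$ is determined by $T+1=k/8$ adaptive products with $P_E$. By Lemma~\ref{lem:tv} and averaging over the seed, its probabilities under $\mathbb P_k$ and $\mathbb P_{k+1}$ differ by at most $(\frac12\log\frac87)^{1/2}<0.26$.

The function $\psi(\w)=\beta\ip{\be}{\w}+\sigma\|P_V\w\|$ is $2\sigma$-Lipschitz. On the event of Lemma~\ref{lem:angle}(i) it is nonnegative on $E$, and then every $\w$ satisfies
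\[
\cL(\w)\ge\psi(\w)+2\sigma\|\w-P_E\w\|\ge\psi(P_E\w)\ge0 .
\]
Therefore $\mathbb P_k(\cL(\widehat\w)<0)\le0.1$, and so $\mathbb P_{k+1}(\cL(\widehat\w)<0)\le0.36$. On the event of Lemma~\ref{lem:angle}(ii),
\[
\min_{\Q_\w}\cL\le\cL(D\bomega)=\beta D\ip{\be}{\bomega}\le-\frac{\sigma D}{64k}.
\]
Under $\mathbb P_{k+1}$, the error is thus at least $\sigma D/(64k)$ with probability at least $0.54$. Some fixed subspace $E$ achieves this probability over the seed alone.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have shown that the spectral norm in the convergence bound of primal dual prox methods can be replaced by an entropy number, with no change in the oracles or the assumptions. For the hinge and absolute losses on bounded examples, this gives the rate $O(1/T^{3/2})$ in proximal steps and passes over the data together. For the absolute loss with general convex regularizers, no randomized method has a better rate in proximal steps. Two questions remain open. For rapidly decaying spectra, our upper and lower bounds on the number of steps differ by a logarithmic factor. We also do not know whether these rates can be reached with the small memory and the simple updates of Pdprox.

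\appendix

\section{Proof of Lemma~\ref{lem:spec}}\label{app:spec}

Since the singular values are nonincreasing, $\Lambda(\gamma)=\max_{j\ge0}\sum_{i\le j}\log(\gamma\sigma_i)$. So $\Lambda(\gamma)\le K$ holds exactly when $\gamma^j\sigma_1\cdots\sigma_j\le e^K$ for all $j\ge1$, that is, when $\gamma\,\cE_K(H)\le1$.

For (i), only indices $j\le\rank H$ contribute to $\cE_K(H)$, and each geometric mean is at most $\sigma_1$. For (ii), the inequality $\log_+x\le x^p/(ep)$ gives $\Lambda(\gamma)\le\gamma^p\|H\|_{S_p}^p/(ep)$, and the right side equals $K$ for $\gamma=(epK)^{1/p}/\|H\|_{S_p}$. For (iii), the inequality $j!\ge(j/e)^j$ gives $(\sigma_1\cdots\sigma_j)^{1/j}\le M(e/j)^s$. Over real $j>0$, the function $e^{-K/j}(e/j)^s$ is largest at $j=K/s$, where it equals $(s/K)^s$. \qed

\section{Proof of Lemma~\ref{lem:progress}}\label{app:progress}

If $\cC_{t+1}$ is empty there is nothing to prove. Take any $(\widetilde\m,\widetilde\Sigma)\in\cC_{t+1}$, and put
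\[
\bar\m=\frac{\m+\widetilde\m}{2},\qquad\h=\frac{\widetilde\m-\m}{2},\qquad\bar\Phi=\frac{\Phi(\m,\Sigma)+\Phi(\widetilde\m,\widetilde\Sigma)}{2}.
\]
It suffices to show that
\begin{equation}\label{eqn:mid}
\Phi_t\le\bar\Phi-\log(9/8),
\end{equation}
because then $\Phi(\widetilde\m,\widetilde\Sigma)\ge2\Phi_t+2\log(9/8)-(\Phi_t+\delta)$.

By simultaneous diagonalization, there are an invertible matrix $B$ and a diagonal matrix $C$ with entries $c_j>0$ such that $\Sigma=BB^\top$ and $\widetilde\Sigma=BC^2B^\top$. Let $c_*=\min_jc_j$. For $i=0,\dots,t$, the constraints read
\begin{equation}\label{eqn:both}
\|B^\top\bv_i\|\le\ip{\bv_i}{\m},\qquad\|CB^\top\bv_i\|\le\ip{\bv_i}{\widetilde\m}.
\end{equation}
Also,
\begin{equation}\label{eqn:avg}
\bar\Phi=\|\bar\m\|^2+\|\h\|^2+\tr\Big(B\,\frac{I+C^2}{2}\,B^\top-I\Big)-\log\det(BCB^\top).
\end{equation}

\emph{Case 1: $c_*\le1/2$.} Let $\bar\Sigma=B\big(\frac{I+C}{2}\big)^2B^\top$. By (\ref{eqn:both}) and the triangle inequality, $\|\frac{I+C}{2}B^\top\bv_i\|\le\ip{\bv_i}{\bar\m}$ for $i\le t$. So $(\bar\m,\bar\Sigma)\in\cC_t$. Since $\big(\frac{I+C}{2}\big)^2\preceq\frac{I+C^2}{2}$, comparison with (\ref{eqn:avg}) gives
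\[
\Phi(\bar\m,\bar\Sigma)\le\bar\Phi-\sum_j\log\frac{(1+c_j)^2}{4c_j}.
\]
Every term of the sum is nonnegative, and the term with $c_j=c_*$ is at least $\log(9/8)$. This proves (\ref{eqn:mid}).

\emph{Case 2: $c_*>1/2$.} Let $\bar\Sigma=BCB^\top+\h\h^\top$. By the Cauchy--Schwarz inequality and (\ref{eqn:both}), for $i\le t$,
\[
\bv_i^\top BCB^\top\bv_i\le\ip{\bv_i}{\m}\ip{\bv_i}{\widetilde\m}=\ip{\bv_i}{\bar\m}^2-\ip{\bv_i}{\h}^2 .
\]
As $\ip{\bv_i}{\bar\m}\ge0$, we again have $(\bar\m,\bar\Sigma)\in\cC_t$. Since $C\preceq\frac{I+C^2}{2}$, the formula for the determinant of a rank one update and (\ref{eqn:avg}) give
\[
\Phi(\bar\m,\bar\Sigma)\le\bar\Phi-\log\big(1+\h^\top(BCB^\top)^{-1}\h\big)\le\bar\Phi-\log\big(1+c_*\,\h^\top\widetilde\Sigma^{-1}\h\big),
\]
where the second step uses $C^{-1}\succeq c_*C^{-2}$. The new cut $\bv=\bv_{t+1}$ satisfies
\[
0<\sqrt{\bv^\top\widetilde\Sigma\bv}\le\ip{\bv}{\widetilde\m}\le2\ip{\bv}{\h}\le2\sqrt{\bv^\top\widetilde\Sigma\bv}\,\sqrt{\h^\top\widetilde\Sigma^{-1}\h}.
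\]
Hence $\h^\top\widetilde\Sigma^{-1}\h\ge1/4$, and (\ref{eqn:mid}) follows from $c_*>1/2$. \qed

\section{Proof of Lemma~\ref{lem:tv}}\label{app:tv}

Since $P_E=P_EP_W$, we may assume that all queries lie in $W$. Let $Z_t$ be the span of the first $t$ queries and answers, and let $W_t$ be its orthogonal complement in $W$. Because $P_E^2=P_E$, the space $Z_t$ is invariant under $P_E$, and the restriction of $P_E$ to it is known. We may therefore assume that query $t+1$ is a unit vector $\q\in W_t$, since the original answers can be computed from the answers to such queries.

Fix $\ell\in\{k,k+1\}$. We claim that, given the first $t<m$ answers, almost surely $\dim W_t=2(k-t)$ and $E\cap W_t$ is uniform among the $(\ell-t)$-dimensional subspaces of $W_t$. This is true for $t=0$. If it holds for $t$, the next answer is the projection of a fixed unit vector onto a uniform subspace of $W_t$. It has the form
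\[
P_E\q=X\q+\sqrt{X(1-X)}\,\bomega,\qquad X\sim\mathrm{Beta}\Big(\frac{\ell-t}{2},\frac{2k-\ell-t}{2}\Big),
\]
where $\bomega$ is independent of $X$ and uniform on the unit sphere of $W_t\cap\q^\perp$. Almost surely $0<X<1$, so the plane spanned by $\q$ and $\bomega$ is the sum of a line in $E$ and a line in $E^\perp$. Thus $\dim W_{t+1}=2(k-t-1)$ and $\dim(E\cap W_{t+1})=\ell-t-1$. Orthogonal maps of $W_t$ that fix this plane pointwise preserve both the law of $E\cap W_t$ and the answer. So $E\cap W_{t+1}$ is conditionally uniform, which proves the claim.

Given the past, the two laws of answer $t+1$ differ only in the law of $X$. With $a=(k-t)/2\ge1$, it is $\mathrm{Beta}(a,a)$ under $\mathbb P_k$ and $\mathrm{Beta}(a+\frac12,a-\frac12)$ under $\mathbb P_{k+1}$. The relative entropy of the first with respect to the second is
\[
\log\frac{\Gamma(a+\frac12)\Gamma(a-\frac12)}{\Gamma(a)^2}+\frac12\,\mathbb E\log\frac{1-X}{X},\qquad X\sim\mathrm{Beta}(a,a).
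\]
The expectation is zero by symmetry. Log-convexity of $\Gamma$ gives, for all $x>0$,
\begin{equation}\label{eqn:gamma}
\Gamma(x+\tfrac12)^2\le\Gamma(x)\Gamma(x+1)=x\,\Gamma(x)^2 .
\end{equation}
As $\Gamma(a-\frac12)=\Gamma(a+\frac12)/(a-\frac12)$, the relative entropy is at most $\log\frac{a}{a-1/2}=\log\frac{k-t}{k-t-1}$. By the chain rule, summing over $t=0,\dots,m-1$ bounds the relative entropy of all answers by $\log\frac{k}{k-m}$. Pinsker's inequality completes the proof. \qed

\section{Proof of Lemma~\ref{lem:angle}}\label{app:angle}

(i) In orthonormal coordinates of $V$ and $V'$, we can write $E=\{(A_1\bxi,A_2\bxi):\bxi\in\R^k\}$, where $A_1$ and $A_2$ are independent $k\times k$ standard Gaussian matrices. The vector $\g=A_2^\top\be$ is standard Gaussian and independent of $A_1$. Every $\w\in E$ satisfies $\ip{\be}{\w}=\ip{A_1^{-\top}\g}{P_V\w}$, so it suffices to bound $\|A_1^{-\top}\g\|$.

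By rotation invariance, given $\g$, this norm has the law of $\|\g\|$ times the norm of the first row of $A_1^{-1}$. The latter is the reciprocal of the distance from the first column of $A_1$ to the span of the other columns. That distance has the law of $|\nu|$ for a standard normal variable $\nu$. Hence
\[
\mathbb P\big(\|A_1^{-\top}\g\|>8\sqrt k\big)=\mathbb P\Big(|\nu|<\frac{\|\g\|}{8\sqrt k}\Big)\le\sqrt{\frac2\pi}\;\frac{\mathbb E\|\g\|}{8\sqrt k}\le\frac18\sqrt{\frac2\pi}<0.1 .
\]

(ii) The space $E\cap V'$ has dimension at least $(k+1)+k-2k=1$. Choose $\bomega$ uniformly on its unit sphere. The law of $E$ is invariant under orthogonal maps of $V'$, so $\bomega$ is uniform on the unit sphere of $V'$. For $k\ge3$, the density of $\ip{\be}{\bomega}$ is at most
\[
\frac{\Gamma(k/2)}{\sqrt\pi\,\Gamma((k-1)/2)}\le\sqrt{\frac{k}{2\pi}},
\]
by (\ref{eqn:gamma}). So $|\ip{\be}{\bomega}|<1/(8\sqrt k)$ has probability at most $\frac18\sqrt{2/\pi}<0.1$. Outside this event, one of $\bomega$ and $-\bomega$ has the required property. \qed

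\end{document}
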